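\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}

\begin{document}
\title{A Short Counting Proof for Universal Successive Refinement\\
of Individual Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav recently characterized the rate region for two-stage lossy
compression of individual finite-alphabet sequences, and showed that it
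is attained by a Lempel--Ziv (LZ78) random code whose search makes no
reference to types. We give a short proof of this theorem, converse
included, for the same scheme and the same distortion measures (functions
of the joint empirical distribution). The proof rests on two counting
facts: an exact product rule for sizes of type classes, and a lower bound
on these sizes obtained by rearranging the interiors of LZ phrases. It
needs no entropy estimates and no finite-state converse. The only quoted
facts are Kraft's inequality and the standard length bounds of the LZ78
codes. Achievability holds for every source sequence, and the converse for
all but a vanishing fraction of each type class. Both hold for types of
any block length $\ell$ dividing the sequence length $n$, with error terms
that vanish when $\ell=o(\log n)$. Two examples show that the error
estimates claimed in the original paper fail at its choice
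$\ell=\Theta(\log n)$. The proof also covers any fixed number of stages.
\end{abstract}

\section{Introduction}

In successive refinement, a sequence is described twice. A first binary
string must yield a reconstruction within distortion $D_1$, and a second
string, read together with the first, must yield one within distortion
$D_2$. We consider an individual sequence, with no probabilistic model,
and ask which pairs of description lengths are possible.

Merhav \cite{M26} answered this question. To each joint type $W$ of
$\ell$-blocks of the source and the two reconstructions, he attached a
first-stage rate $R_1^*(W)$ and a total rate $R^*(W)$. His main result has
two parts. No code can substantially improve on the region generated by
these pairs, except on a small fraction of a type class
\cite[Theorem~2]{M26}. Conversely, every pair is attained by a random code
drawn from the measures proportional to $2^{-LZ(\cdot)}$ and
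$2^{-LZ(\cdot|\cdot)}$, where $LZ$ is the LZ78 codelength
\cite[Theorem~5]{M26}. This scheme is \emph{type-free}: Stage~1 accepts a
candidate if it meets $D_1$ and makes success at Stage~2 likely enough.

The purpose of this paper is to prove that result more simply. The rates
are defined as ratios of cardinalities of type classes, and we work with
those cardinalities from start to finish.

\subsection{Related work}

Three lines of earlier work are relevant.

\emph{Successive refinement.} For memoryless sources, Equitz and Cover
\cite{EC91} determined when refinement costs nothing, and Rimoldi
\cite{R94} found the full rate region. Individual sequences with
finite-state encoders are treated in \cite{M25}. The formulation, the
region and the scheme below are those of \cite{M26}, which contains the
only earlier proof known to us. We keep two ideas of that proof: the
converse counts short descriptions one joint type at a time, and
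achievability places a conditional type class inside the acceptance set.

\emph{Universal random codebooks.} Kontoyiannis and Zhang \cite{KZ02}
related codelength to the probability of a distortion ball. The
single-stage LZ ensemble is analyzed in \cite{M23}. From there we take the
index code, the geometric tail bound, and double counting between a source
and its reconstruction.

\emph{Counting by rearrangement.} Producing many equivalent sequences by
permuting distinct LZ phrases is Ziv's idea \cite{Z85}; see also
\cite{LZ98}, Seroussi's universal types \cite{S06}, and the account of
Ziv's secrecy bound in \cite{M24}. Lemma~\ref{lem:lz} adapts it to block
types by moving only the whole blocks inside each phrase. That logarithms
of orbit sizes obey the identities of entropy exactly is familiar from
Chan and Yeung \cite{CY02}.

\subsection{Why counting suffices}

The proof in \cite{M26} passes through empirical entropies. It
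approximates $R_1^*$ and $R^*$ by mutual informations, applies the chain
rule, and estimates conditional type classes by conditional entropies. It
then compares entropies with LZ codelengths through two quoted forms of
Ziv's inequality. These rest in turn on converse theorems for finite-state
encoders, without and with side information \cite{ZL78,M00}.

All of these steps can be dropped. The increment $R^*-R_1^*$ is
\emph{exactly} the normalized logarithm of a ratio of two conditional
type-class sizes (Lemma~\ref{lem:ratio}). LZ codelengths can be compared
\emph{directly} with such sizes, by one argument that serves both stages
(Lemma~\ref{lem:lz}). The probability of the acceptance set then takes two
lines to bound, and no type-based scheme has to be analyzed first. In
addition, one union bound replaces the expectation and tail-integral
argument of \cite[Appendix~A]{M26}. It gives a single codebook that is
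good for all operating points.

\subsection{Relation to the statements of \cite{M26}}
\label{sec:relation}

Theorem~\ref{thm:ach} gives the inequalities of \cite[Theorem~5]{M26} for
every $\ell$, with redundancy $O((\ell+\log\log n)/\log n)$. This vanishes
for all $\ell=o(\log n)$, including fixed $\ell$, where \cite{M26} retains
a term $1/\ell$. Theorem~\ref{thm:conv} gives the converse for every
$\ell$, with the same exceptional fraction and without the injectivity
assumptions of \cite{M26}. Its slack is $O(\log n/n)$ whenever the number
of joint types is polynomial in $n$, which is the premise used there.

One point needs correction. Article \cite{M26} eventually sets $\ell$
equal to
\[
\ell_0(n)\dfn\left\lfloor\frac{\log n}{4\log K_*}\right\rfloor,
\]
where $K_*$ is the largest alphabet size. It asserts that the LZ
redundancy then vanishes (its Proposition~1) and that the converse slack
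is still $O(\log n/n)$. We do not prove these two assertions, because both
are false at $\ell_0(n)$; see Appendices~\ref{app:lz} and~\ref{app:conv}.
The converse does hold there with slack $O(n^{-1/4}\log n)$. The condition
$\ell=o(\log n)$ already appears in \cite[Section~3]{M25}.

\subsection{Outline}

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:types} proves the
converse, and Section~\ref{sec:lz} proves achievability, which completes
the proof of the main result. Section~\ref{sec:r} treats more stages, and
Section~\ref{sec:end} concludes. The appendices are not used in the proof.

\section{Formulation and Notation Conventions}
\label{sec:setup}

The source $\bx$ and the reconstructions $\by$ and $\bz$ are sequences of
length $n$ over fixed finite alphabets of sizes $K$, $K_1$ and $K_2$. Put
$J\dfn KK_1K_2$ and assume $J\ge2$. Logarithms are to base 2.

Let $\ell$ divide $n$, and cut every sequence into $m=n/\ell$ consecutive
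\emph{blocks} of length $\ell$. The \emph{type} of a sequence $\ba$ is the
empirical distribution of its blocks. Its type class $\calT(\ba)$ is
therefore the set of sequences obtained by permuting its blocks. A tuple
of sequences is regarded as one sequence over the product alphabet, and
\[
\calT(\bb|\ba)\dfn\{\bb':(\ba,\bb')\in\calT(\ba,\bb)\}.
\]
We write $\calT_P$ for the class of source sequences of type $P$.

The distortion balls are
\[
\calS_1(\bx)\dfn\{\by:d_1(\bx,\by)\le nD_1\},\qquad
\calS_2(\bx)\dfn\{\bz:d_2(\bx,\bz)\le nD_2\}.
\]
We assume only that $d_1$ and $d_2$ are unchanged when the same block
permutation is applied to both arguments. This holds for the distortion
functions of \cite{M26}, which depend on the single-letter joint empirical
distribution.

A \emph{two-stage code} maps $\bx$ to two binary strings, of lengths
$L_1(\bx)$ and $L_2(\bx)$. Its decoder computes $\by$ from the first
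string and $\bz$ from both. It \emph{meets the constraints} at $\bx$ if
$\by\in\calS_1(\bx)$ and $\bz\in\calS_2(\bx)$.

Given $P$, let $\calW$ be the set of types of triples $(\bx,\by,\bz)$ with
$\bx\in\calT_P$, $\by\in\calS_1(\bx)$ and $\bz\in\calS_2(\bx)$. For any
triple of type $W\in\calW$, the rates of \cite{M26} are defined by
\begin{equation}
\label{eq:rates}
2^{-nR_1^*(W)}=\frac{|\calT(\by|\bx)|}{|\calT(\by)|},\qquad
2^{-nR^*(W)}=\frac{|\calT(\by,\bz|\bx)|}{|\calT(\by,\bz)|}.
\end{equation}
These ratios are invariant under block permutations of the triple, so they
depend only on $W$. The rate region of $\bx\in\calT_P$ is
\[
\calR(\bx)\dfn\bigcup_{W\in\calW}
\{(R_1,R_2):R_1\ge R_1^*(W),\ R_1+R_2\ge R^*(W)\}.
\]

\subsection{A random-coding tool}

Fix an integer $A>\max(K_1,K_2)$. A \emph{list} drawn from a distribution
$\mu$ consists of $A^n$ independent samples of $\mu$. To \emph{search} it
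for a target set $\calE$ is to send the index $i$ of its first entry in
$\calE$. We use a prefix code with lengths
$\lceil\log i+\log(1+n\ln A)\rceil$, which exists because
$\sum_{i\le A^n}1/i\le1+n\ln A$. Put
\[
\kappa_n\dfn2\log n+\log[4J(1+\ln A)].
\]

\begin{lemma}[First hit]
\label{lem:hit}
Let $p=\mu[\calE]\ge JnA^{-n}$. Except with probability at most $e^{-Jn}$,
the search for $\calE$ succeeds and costs at most $-\log p+\kappa_n$ bits.
\end{lemma}

\begin{proof}
Let $N=\lceil Jn/p\rceil\le A^n$. The first $N$ entries all miss $\calE$
with probability $(1-p)^N\le e^{-Jn}$. Otherwise $i\le N\le2Jn/p$, which
gives the stated length.
\end{proof}

\section{Counting type classes}
\label{sec:types}

\subsection{A single product rule}

A block permutation taking $\ba$ to $\ba'$ maps the members of
$\calT(\ba,\bb)$ with first component $\ba$ bijectively onto those with
first component $\ba'$. Hence
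\begin{equation}
\label{eq:product}
|\calT(\ba,\bb)|=|\calT(\ba)|\cdot|\calT(\bb|\ba)|.
\end{equation}

\begin{lemma}[Exact rate identities]
\label{lem:ratio}
For every triple $(\bx,\by,\bz)$ of type $W$,
\begin{equation}
\label{eq:reverse}
2^{-nR_1^*(W)}=\frac{|\calT(\bx|\by)|}{|\calT(\bx)|},\qquad
2^{-nR^*(W)}=\frac{|\calT(\bx|\by,\bz)|}{|\calT(\bx)|},
\end{equation}
and
\begin{equation}
\label{eq:increment}
2^{-n[R^*(W)-R_1^*(W)]}=\frac{|\calT(\bz|\bx,\by)|}{|\calT(\bz|\by)|}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:product}), the two ratios in (\ref{eq:rates}) equal
\[
\frac{|\calT(\bx,\by)|}{|\calT(\bx)|\,|\calT(\by)|}
\qquad\text{and}\qquad
\frac{|\calT(\bx,\by,\bz)|}{|\calT(\bx)|\,|\calT(\by,\bz)|}.
\]
Applying (\ref{eq:product}) to each gives (\ref{eq:reverse}). Applying it
to the second divided by the first gives (\ref{eq:increment}).
\end{proof}

\subsection{Converse}

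\begin{theorem}[Converse]
\label{thm:conv}
Let a two-stage code meet the constraints on $\calT_P$. Let $\epsilon>0$
and
\[
\gamma\dfn\log|\calW|+\epsilon\log n+\log(2+2n\log K).
\]
For all but at most a fraction $2n^{-\epsilon}$ of the sequences
$\bx\in\calT_P$, the joint type $W\in\calW$ of $\bx$ and its two
reconstructions satisfies
\[
L_1(\bx)\ge nR_1^*(W)-\gamma,\qquad
L_1(\bx)+L_2(\bx)\ge nR^*(W)-\gamma.
\]
\end{theorem}

\begin{proof}
Fix $W\in\calW$ and put $t=nR^*(W)-\gamma$. By (\ref{eq:reverse}),
$t\le n\log K$. The number of pairs of binary strings of total length less
than $t$ is therefore
\[
\sum_{0\le j<t}(j+1)2^j\le(2+2n\log K)\,2^t.
\]
Each pair decodes to at most one $(\by,\bz)$. By (\ref{eq:reverse}), at
most a fraction $2^{-nR^*(W)}$ of $\calT_P$ has joint type $W$ with this
$(\by,\bz)$. So the fraction of $\calT_P$ on which the code realizes $W$
and violates the second inequality is at most
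$(2+2n\log K)2^{-\gamma}=n^{-\epsilon}/|\calW|$. The same bound holds for
the first inequality, with single strings in place of pairs and $R_1^*$ in
place of $R^*$. Sum over both inequalities and all $W$.
\end{proof}

Outside the exceptional set, the rates thus lie in $\calR(\bx)$ up to a
slack $\gamma/n$. Since $|\calW|\le(m+1)^{J^\ell}$, the slack is
$O(\log n/n)$ for fixed $\ell$, and $O(n^{-1/4}\log n)$ for all
$\ell\le\ell_0(n)$.

\section{From type classes to Lempel--Ziv complexity}
\label{sec:lz}

\subsection{Rearranging the interiors of phrases}

Incremental parsing cuts a sequence, from left to right, into phrases,
each the shortest string that is not an earlier phrase. We disregard an
incomplete last phrase, so the phrases are distinct. Let $c(\by)$ be the
number of phrases of $\by$. When $(\by,\bz)$ is parsed over the product
alphabet, let $c_u$ be the number of phrases whose $\by$-component is the
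string $u$.

Let $LZ(\by)$ be the LZ78 codelength of $\by$, and $LZ(\bz|\by)$ the
conditional LZ78 codelength of $\bz$ given $\by$. We use two standard
properties of these codes, from \cite[Theorem~2]{ZL78} and
\cite{Z85,UK03}. First, both satisfy Kraft's inequality, the conditional
one for each fixed $\by$. Second,
\begin{equation}
\label{eq:lengths}
LZ(\by)\le c(\by)\log c(\by)+n\epsilon_n,\qquad
LZ(\bz|\by)\le\sum_uc_u\log c_u+n\epsilon_n,
\end{equation}
where $\epsilon_n=O(\log\log n/\log n)$ uniformly in the sequences (see
also \cite[eqs.~(13), (18)]{M25}). Counting the incomplete phrase would
change these bounds by only $O(\log n)$.

\begin{lemma}[Codelength and type-class size]
\label{lem:lz}
There is $\delta_n(\ell)=O((\ell+\log\log n)/\log n)$, with a constant
depending only on the alphabets, such that for all $\by$ and $\bz$,
\[
LZ(\by)\le\log|\calT(\by)|+n\delta_n(\ell),\qquad
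LZ(\bz|\by)\le\log|\calT(\bz|\by)|+n\delta_n(\ell).
\]
\end{lemma}

\begin{proof}
Parse $(\by,\bz)$ into $c=\sum_uc_u$ phrases. As they are distinct, at
most $2\sqrt n$ of them have length at most $\frac12\log_Jn$. At most
$2n/\log_Jn$ are longer. Thus $c=O(n/\log n)$.

The \emph{core} of a phrase is the union of the whole blocks inside it,
and may be empty. Fewer than $2\ell$ positions of the phrase lie outside
its core. Label the phrase by its starting position modulo $\ell$ and by
its $\bz$-symbols outside the core. For a given $u$ there are at most
$B\dfn\ell J^{2\ell}$ labels. Let $c_{u,s}$ be the number of phrases with
$\by$-component $u$ and label $s$.

These $c_{u,s}$ phrases agree in everything except the $\bz$-symbols of
their cores. Since the phrases are distinct, so are their cores. Permuting
the cores within each such group is a block permutation that fixes $\by$,
and different permutations give different members of $\calT(\bz|\by)$.
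Therefore
\begin{equation}
\label{eq:cores}
|\calT(\bz|\by)|\ \ge\ \prod_{u,s}c_{u,s}!\ \ge\ B^{-c}\prod_uc_u!,
\end{equation}
because the multinomial coefficient $c_u!/\prod_sc_{u,s}!$ is at most
$B^{c_u}$. Using $k!\ge(k/e)^k$, we get
\[
\sum_uc_u\log c_u\le\log|\calT(\bz|\by)|+c\log(eB).
\]
The last term is $O(n\ell/\log n)$, so (\ref{eq:lengths}) gives the
conditional bound.

For the unconditional bound, apply (\ref{eq:cores}) to $\by$ given a
constant sequence. Now $c=c(\by)$, and the $c_u$ count the phrases of each
length. The number $c!/\prod_uc_u!$ of orderings of these lengths is at
most $\binom nc\le(en/c)^c$, since an ordering is determined by its set of
partial sums. Hence
\[
c\log c\le\log|\calT(\by)|+c\log(eB)+c\log(en/c).
\]
The new term is $O(n\log\log n/\log n)$, and (\ref{eq:lengths}) completes
the proof.
\end{proof}

\subsection{The type-free scheme}

Let $U(\by)\propto2^{-LZ(\by)}$ and $V(\bz|\by)\propto2^{-LZ(\bz|\by)}$ be
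the LZ probability measures. By Kraft's inequality their normalizing sums
are at most 1. Lemma~\ref{lem:lz} therefore shows that
\begin{equation}
\label{eq:dom}
U(\by)\ge\frac{2^{-n\Delta}}{|\calT(\by)|},\qquad
V(\bz|\by)\ge\frac{2^{-n\Delta'}}{|\calT(\bz|\by)|}
\qquad\text{for all }\by,\bz
\end{equation}
holds with $\Delta=\Delta'=\delta_n(\ell)$.

The codebook consists of a list drawn from $U$ and, for each $\by$, a list
drawn from $V(\cdot|\by)$. Given a threshold $\tau$, Stage~1 searches the
first list for
\[
\calG_\tau(\bx)\dfn
\{\by\in\calS_1(\bx):V[\calS_2(\bx)|\by]\ge2^{-n\tau}\}.
\]
Stage~2 searches the list of the selected $\by$ for $\calS_2(\bx)$. This
is the scheme of \cite[Section~4.2]{M26}. It involves neither $\ell$ nor
any type, and the decoder need not know $\tau$.

\subsection{The scheme meets the converse}

\begin{theorem}[Type-free achievability]
\label{thm:ach}
Fix the distortion functions and levels. For all sufficiently large $n$,
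with probability at least $1-2e^{-n}$, the codebook has the following
property. Take any $\ell$ dividing $n$, any type $P$, any $W\in\calW$, and
any $\Delta,\Delta'$ satisfying (\ref{eq:dom}), for example
$\Delta=\Delta'=\delta_n(\ell)$. Then, at the threshold
\[
\tau=R^*(W)-R_1^*(W)+\Delta',
\]
the scheme meets the constraints at every $\bx\in\calT_P$, and
\begin{align*}
L_1(\bx)&\le n[R_1^*(W)+\Delta]+\kappa_n,\\
L_1(\bx)+L_2(\bx)&\le n[R^*(W)+\Delta+\Delta']+2\kappa_n.
\end{align*}
\end{theorem}

\begin{proof}
\emph{Step 1: one codebook serves all searches.} By Lemma~\ref{lem:lz} at
block length 1, every sequence has probability at least
$\max(K_1,K_2)^{-n}2^{-o(n)}$ under $U$ and under each $V(\cdot|\by)$. So
Lemma~\ref{lem:hit} applies to every nonempty target when $n$ is large.
For each $\bx$, the sets $\calG_\tau(\bx)$ are nested in $\tau$, so at
most $K_1^n$ of them are distinct and nonempty. The Stage-2 searches are
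indexed by $(\bx,\by)$. There are thus at most $2J^n$ searches with
nonempty targets. All of them satisfy the conclusion of
Lemma~\ref{lem:hit}, except with probability at most
$2J^ne^{-Jn}\le2e^{-n}$.

\emph{Step 2: the targets are large.} Let $(\bx,\by,\bz)$ be any triple of
type $W$. Every $\bz'\in\calT(\bz|\bx,\by)$ lies in $\calS_2(\bx)$ and has
$\calT(\bz'|\by)=\calT(\bz|\by)$. By (\ref{eq:dom}) and
(\ref{eq:increment}),
\[
V[\calS_2(\bx)|\by]\ \ge\
2^{-n\Delta'}\frac{|\calT(\bz|\bx,\by)|}{|\calT(\bz|\by)|}
\ =\ 2^{-n\tau}.
\]
Hence $\by\in\calG_\tau(\bx)$. Every $\by'\in\calT(\by|\bx)$ also occurs
with $\bx$ in a triple of type $W$, so
$\calT(\by|\bx)\subseteq\calG_\tau(\bx)$. By (\ref{eq:dom}) and
(\ref{eq:rates}),
\[
U[\calG_\tau(\bx)]\ \ge\
2^{-n\Delta}\frac{|\calT(\by|\bx)|}{|\calT(\by)|}
\ =\ 2^{-n[R_1^*(W)+\Delta]}.
\]
Each $\bx\in\calT_P$ occurs in a triple of type $W$, so Step~1 gives the
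bound on $L_1(\bx)$. Whichever member of $\calG_\tau(\bx)$ is selected,
its Stage-2 target has probability at least $2^{-n\tau}$. Step~1 then
gives $L_2(\bx)\le n\tau+\kappa_n$, and we add the two bounds.
\end{proof}

Theorems~\ref{thm:conv} and~\ref{thm:ach} together are the main result.
For $\ell=o(\log n)$, the terms $\gamma/n$, $\delta_n(\ell)$ and
$\kappa_n/n$ all vanish. The scheme then attains the first-stage and total
rates of every point of $\calR(\bx)$ up to $o(1)$, for every $\bx$. No
code goes beyond $\calR(\bx)$ by more than $o(1)$, except on a fraction
$2n^{-\epsilon}$ of each type class.

\emph{The error terms of \cite{M26}.} The quantities $\Delta_n(\ell)$ and
$\Delta_n'(\ell)$ used there compare LZ codelengths with empirical
entropies. For $\ell\le\ell_0(n)$, the usual type-size estimates show that
they satisfy (\ref{eq:dom}) after an $o(1)$ increase, which \cite{M26}
also absorbs into its threshold. Theorem~\ref{thm:ach} therefore holds
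with those terms as well.

\emph{The type-based schemes.} Step~2 bounded the probabilities of
$\calT(\by|\bx)$ and $\calT(\bz|\bx,\by)$ themselves. For a fixed $W$, the
same proof thus applies when these sets are the targets, which gives
\cite[Theorem~4]{M26}. If the lists are also drawn uniformly from
$\calT(\by)$ and $\calT(\bz|\by)$, it applies with $\Delta=\Delta'=0$ for
every $\ell$, which gives \cite[Theorem~3]{M26}.

\section{Extension to $r>2$ stages}
\label{sec:r}

A backward recursion for $r$ stages, and an induction for it, are outlined
without proof in \cite[Section~5]{M26}. The lemmas above supply the proof.

Fix $r$. Let $\calS_1,\dots,\calS_r$ be the balls of $r$ distortion
functions that are invariant under block permutations, and write
$\by^k=(\by_1,\dots,\by_k)$. Now $J$ is the product of all $r+1$ alphabet
sizes, $A$ exceeds every reconstruction alphabet size, and $\calW$
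consists of the types of tuples $(\bx,\by^r)$ with $\bx\in\calT_P$ that
meet all the constraints. For $W\in\calW$, put $R_0^*=0$ and
\[
2^{-nR_k^*}=\frac{|\calT(\by^k|\bx)|}{|\calT(\by^k)|},\qquad
\tau_k=R_k^*-R_{k-1}^*+\delta_n(\ell),
\]
where $\delta_n(\ell)$ is that of Lemma~\ref{lem:lz} for the product
alphabets. Stage $k$ searches a list drawn from
$U_k(\cdot|\by^{k-1})\propto2^{-LZ(\cdot|\by^{k-1})}$, with $U_1=U$. Its
target is $\calG_r(\bx,\by^{r-1})=\calS_r(\bx)$ if $k=r$, and otherwise
\[
\calG_k(\bx,\by^{k-1})=\{\by_k\in\calS_k(\bx):
U_{k+1}[\calG_{k+1}(\bx,\by^k)|\by^k]\ge2^{-n\tau_{k+1}}\}.
\]

\begin{theorem}[A fixed number of stages]
(a) Let a code meet all $r$ constraints on $\calT_P$, and fix
$\epsilon>0$. Outside a fraction $rn^{-\epsilon}$ of $\calT_P$, the type
it realizes satisfies
\[
L_1+\dots+L_k\ge nR_k^*-\log|\calW|-O(\log n),\qquad k=1,\dots,r.
\]
(b) For large $n$ and each $W\in\calW$, with probability at least
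$1-re^{-n}$, the scheme above meets all constraints at every
$\bx\in\calT_P$, with
\[
L_1+\dots+L_k\le nR_k^*+k[n\delta_n(\ell)+\kappa_n],\qquad k=1,\dots,r.
\]
\end{theorem}

\begin{proof}
(a) Repeat the proof of Theorem~\ref{thm:conv} for each $k$. There are at
most $(j+1)^{k-1}2^j$ tuples of $k$ binary strings of total length $j$.

(b) We claim that for every tuple of type $W$ and every $k$,
\[
\calT(\by_k|\bx,\by^{k-1})\subseteq\calG_k(\bx,\by^{k-1}),\qquad
U_k[\calG_k(\bx,\by^{k-1})|\by^{k-1}]\ge2^{-n\tau_k}.
\]
The inclusion implies the inequality, by (\ref{eq:dom}) and
(\ref{eq:increment}) with $(\by^{k-1},\by_k)$ in place of $(\by,\bz)$, or
by (\ref{eq:dom}) and (\ref{eq:rates}) if $k=1$. The inclusion is clear
for $k=r$. For $k<r$ it follows from the inequality at $k+1$, because each
member of $\calT(\by_k|\bx,\by^{k-1})$ occurs with $(\bx,\by^{k-1})$ in a
tuple of type $W$. This proves the claim by downward induction.

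The first target thus has probability at least $2^{-n\tau_1}$. For $k>1$,
the target reached at stage $k$ has probability at least $2^{-n\tau_k}$,
by the acceptance rule of stage $k-1$. Lemma~\ref{lem:hit} and a union
bound over at most $rJ^n$ searches give $L_k\le n\tau_k+\kappa_n$. Sum
over the stages.
\end{proof}

\section{Summary and Conclusion}
\label{sec:end}

The product rule (\ref{eq:product}) expresses the rates both as fractions
of source sequences and as fractions of reconstructions. The first form
gives the converse. The second gives achievability, because the
rearrangement bound (\ref{eq:cores}) makes the LZ measures at least as
large as the uniform measures on type classes, up to a factor
$2^{-n\delta_n(\ell)}$. The two bounds meet for $\ell=o(\log n)$ and any
fixed number of stages.

\appendix

\section{The LZ redundancy at block length $\ell_0(n)$}
\label{app:lz}

In both appendices all alphabets are binary, so
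$\ell_0(n)=\lfloor\frac14\log n\rfloor$, and $d_2\equiv0$. Here we use the
fact that the binary LZ78 code spends $\lceil\log(2j)\rceil$ bits on its
$j$th phrase \cite{ZL78}. Related lower bounds for parsing-based
compressors at logarithmic entropy order are due to Ga\'nczorz \cite{G18}.

\begin{proposition}
Let $d_1$ be the Hamming distortion, $D_1=0$ and $\ell=\ell_0(n)$. Along
an infinite sequence of $n$ there are sources $\bx$ with the following
properties. Every $W\in\calW$ has $R_1^*(W)\le3/4$, while
$LZ(\bx)\ge(16/21-o(1))n$. With probability tending to 1, no threshold
lets the type-free scheme describe $\bx$ with $L_1(\bx)\le0.76\,n$.
\end{proposition}

\begin{proof}
Let $k$ be a large power of 2, $n=2^{16k}$ and $\ell=4k$. Draw the blocks
of $\bx$ independently in the form $vwv$, with $v\in\{0,1\}^k$ and
$w\in\{0,1\}^{2k}$ independent and uniform. There are $2^{3k}$ such blocks
and the constraint forces $\by=\bx$, so
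$nR_1^*(W)=\log|\calT(\bx)|\le3n/4$.

Consider windows of $\lambda=21k+\log k$ consecutive positions. The only
dependence in $\bx$ ties position $j$ to $j+3k$, for $j$ in the first
quarter of a block. If both lie in a window, then $j$ is among its first
$\lambda-3k\le5\ell$ positions. So a window contains at most $5k$ tied
pairs, and it equals any given string with probability at most
$2^{-(\lambda-5k)}=1/(kn)$.

Call a window \emph{repeated} if it equals an earlier window disjoint from
it. The earlier windows that share no block with it are independent of it,
and together contribute probability at most $1/k$. At most $\ell$ earlier
disjoint windows share a block with it. Each of these matches with
probability at most $2^{-3k}$, since the later window contains a whole
block independent of the earlier one. The expected number of repeated
windows is thus $o(n)$. Fix an $\bx$ with $o(n)$ of them.

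A phrase of length $t$, with its last symbol removed, is empty or an
earlier phrase. It therefore contains at least $t-\lambda$ repeated
windows, and the same holds for an incomplete last phrase. Summing gives
$n-(c+1)\lambda\le o(n)$, where $c=c(\bx)$. Hence $c\ge(1-o(1))n/(21k)$
and
\[
LZ(\bx)\ge\log c!\ge(16/21-o(1))n.
\]
The all-zero sequence has codelength $o(n)$, so the normalizing sum of $U$
is at least $2^{-o(n)}$, and $U(\bx)\le2^{-(16/21-o(1))n}$. To have
$L_1(\bx)\le0.76\,n$, the list must contain $\bx$ among its first
$2^{0.76n}$ entries. The probability of this tends to 0, because
$16/21>0.76$.
\end{proof}

\section{The converse slack at block length $\ell_0(n)$}
\label{app:conv}

\begin{proposition}
Let $d_1(\bx,\by)=|\sum_iy_i-n/3|$, $D_1=0$ and $\ell=\ell_0(n)$. Along an
infinite sequence of $n$ there is a type $P$ such that
$nR_1^*(W)=\Omega(n^{1/4})$ uniformly over $W\in\calW$, although a code
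with $L_1=L_2=0$ meets the constraints at every $\bx$.
\end{proposition}

This $d_1$ is $n$ times a function of the single-letter empirical
distribution, so it is allowed in \cite{M26}.

\begin{proof}
Let $\ell$ be a large power of 2, $n=3\cdot2^{4\ell}$ and $q=2^\ell$. Then
$\ell=\ell_0(n)$ and $q$ divides $m$. Let $P$ be uniform on
$\{0,1\}^\ell$. A decoder that always outputs one fixed $\by$ with $n/3$
ones, and one fixed $\bz$, needs no bits.

Now take any triple $(\bx,\by,\bz)$ of type $W\in\calW$. Call a block of
$\by$ \emph{heavy} if it has more than $\ell/3$ ones, and let $h=\theta m$
be the number of heavy blocks. The deviations of the block weights from
$\ell/3$ sum to zero and have absolute values in $[1/3,\ell]$. Hence
$\min(\theta,1-\theta)\ge1/(4\ell)$.

For each $a\in\{0,1\}^\ell$, the joint type determines the number $h_a$ of
heavy block positions at which $\bx$ has block $a$. For a uniform member
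of $\calT_P$ these counts are multivariate hypergeometric. Writing
$b_N(j)=\binom Nj\theta^j(1-\theta)^{N-j}$, we get from (\ref{eq:reverse})
\[
2^{-nR_1^*(W)}\le\frac{\prod_a\binom{m/q}{h_a}}{\binom mh}
=\frac{\prod_ab_{m/q}(h_a)}{b_m(h)}.
\]
The denominator is at least $1/(m+1)$, since $h$ is the mode of $b_m$. The
variance of $b_{m/q}$ is at least $m/(8q\ell)\to\infty$, so each factor in
the numerator is eventually at most $1/2$. Thus
$nR_1^*(W)\ge q-\log(m+1)$, and $q=(n/3)^{1/4}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{M26} N.~Merhav, ``Universal random coding for successive
refinement of individual sequences based on Lempel--Ziv complexity,''
arXiv:2608.24355, 2026.

\bibitem{EC91} W.~H.~R.~Equitz and T.~M.~Cover, ``Successive refinement of
information,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~37,
pp.~269--275, 1991.

\bibitem{R94} B.~Rimoldi, ``Successive refinement of information:
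characterization of the achievable rates,'' \emph{IEEE Trans.\ Inform.\
Theory}, vol.~40, pp.~253--259, 1994.

\bibitem{M25} N.~Merhav, ``Successive refinement for lossy compression of
individual sequences,'' arXiv:2502.16869, 2025.

\bibitem{KZ02} I.~Kontoyiannis and J.~Zhang, ``Arbitrary source models and
Bayesian codebooks in rate-distortion theory,'' \emph{IEEE Trans.\
Inform.\ Theory}, vol.~48, pp.~2276--2290, 2002.

\bibitem{M23} N.~Merhav, ``A universal random coding ensemble for
sample-wise lossy compression,'' arXiv:2212.12208.

\bibitem{Z85} J.~Ziv, ``Universal decoding for finite-state channels,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~31, pp.~453--460, 1985.

\bibitem{LZ98} A.~Lapidoth and J.~Ziv, ``On the universality of the
LZ-based decoding algorithm,'' \emph{IEEE Trans.\ Inform.\ Theory},
vol.~44, pp.~1746--1755, 1998.

\bibitem{S06} G.~Seroussi, ``On universal types,'' \emph{IEEE Trans.\
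Inform.\ Theory}, vol.~52, pp.~171--189, 2006.

\bibitem{M24} N.~Merhav, ``Refinements and extensions of Ziv's model of
perfect secrecy for individual sequences,'' arXiv:2405.05752, 2024.

\bibitem{CY02} T.~H.~Chan and R.~W.~Yeung, ``On a relation between
information inequalities and group theory,'' \emph{IEEE Trans.\ Inform.\
Theory}, vol.~48, pp.~1992--1995, 2002.

\bibitem{ZL78} J.~Ziv and A.~Lempel, ``Compression of individual sequences
via variable-rate coding,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~24,
pp.~530--536, 1978.

\bibitem{M00} N.~Merhav, ``Universal detection of messages via
finite-state channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~46,
pp.~2242--2246, 2000.

\bibitem{UK03} T.~Uyematsu and S.~Kuzuoka, ``Conditional Lempel--Ziv
complexity and its application to source coding theorem with side
information,'' \emph{IEICE Trans.\ Fundamentals}, vol.~E86-A,
pp.~2615--2617, 2003.

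\bibitem{G18} M.~Ga\'nczorz, ``Entropy bounds for grammar compression,''
arXiv:1804.08547, 2018.

\end{thebibliography}
\end{document}
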